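# A Sharp Threshold, Absent for Sparse Vectors, for the Rank of Nuclear Norm Minimizers with an Ellipsoidal Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nuclear norm minimization over an ellipsoid is used in place of rank minimization. Its error is known to be controlled under the same restricted isometry conditions as the error of $\ell_1$ norm minimization. We ask whether this analogy also holds for the rank of the solution, and find the exact point at which it fails. Suppose that the data come from a matrix of rank $r$ and that the restricted isometry constant of order $K$ is at most $\delta$. If $\delta<2(K-r)/(2K-r)$, the solution has rank at most $r/(1-\delta^2)$. This bound is optimal and has an optimal extension to noisy data. For every $K\geqslant 7r/4$, the worst-case rank jumps at the threshold from less than $K$ to at least $\lfloor 2K-7r/4\rfloor$. For sparse vectors, the same bound remains valid until $\delta=\sqrt{1-r/K}$. In particular, the sharp condition for a rank-one solution is $\delta_2<2/3$, whereas $\delta_2<1/\sqrt2$ suffices for a one-sparse solution.

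# 1 Introduction

Given a linear operator $\mathcal A:\mathbb C^{m\times n}\to\mathbb C^p$, data $b$, and a tolerance $\epsilon>0$, minimum rank approximation is the problem

$$\min_{X\in\mathbb C^{m\times n}}\ \operatorname{rank}(X)\quad\text{subject to}\quad\|\mathcal AX-b\|_2\leqslant\epsilon. \tag{1}$$

Its usual relaxation replaces the rank by the nuclear norm [RFP10]. Lee and Bresler [LB09] studied the error of this relaxation by adapting an argument of Candès [Can08] for sparse vectors.[^1] They split the error into four blocks according to the singular vectors of the unknown matrix. The two off-diagonal blocks have no counterpart for vectors. They lead to a condition on the restricted isometry constant, $\delta_{3r}<1/(1+4/\sqrt3)$, that is stronger than the one of Candès.

For error bounds, this loss turned out to be an artifact of the proof. Oymak, Mohan, Fazel, and Hassibi [OMFH11] showed how to transfer recovery conditions from vectors to matrices. Cai and Zhang [CZ14] found the same sharp condition in both settings, $\delta_K<\sqrt{1-r/K}$ for $K\geqslant 4r/3$. Zhang [Zha26] obtained optimal error bounds for the penalized problems up to the same threshold, again in both settings.

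However, the objective in (1) is the rank, which an error bound does not control. Lee and Bresler state without proof that the relaxation has a low-rank solution. For vectors, sparsity bounds under restricted isometry are known, see [Fou23]. For matrices, the closest result we know is due to McRae [McR24]. It concerns the minimizer of $\frac12\|\mathcal AZ-b\|_2^2+\lambda\|Z\|_*$ for $b=\mathcal AX+\nu$ and $\operatorname{rank}(X)=r$. If $\eta=\delta_{2r}+\|\mathcal A^*\nu\|/\lambda\leqslant1/16$, where $\|\cdot\|$ is the spectral norm, this minimizer has rank at most $(1+25\eta^2)r$.

In this paper, we ask whether the off-diagonal blocks are also harmless for the rank of the solution. They are not. The optimal guarantee for vectors holds for matrices up to an explicit threshold, which lies strictly below that of Cai and Zhang. Beyond it, these blocks cause the worst-case rank to jump.

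[^1]: The bound in [LB09] is stated in terms of $\|X-X_r\|_F$, where $X_r$ is the best rank-$r$ approximation. Its proof uses $\|X-X_r\|_*\leqslant r^{1/2}\|X-X_r\|_F$, which can fail when $\operatorname{rank}(X)>2r$. Later guarantees use $r^{-1/2}\|X-X_r\|_*$ instead. We do not rely on that bound.

# 2 Performance Guarantee

We regard $\mathbb C^{m\times n}$ and $\mathbb C^p$ as real Hilbert spaces, with $\langle X,Y\rangle=\operatorname{Re}\operatorname{Tr}(Y^HX)$. Singular values are written $\sigma_1\geqslant\sigma_2\geqslant\cdots$ and are padded with zeros. All statements and proofs also apply to real matrices. The relaxation of (1) is

$$\text{P:}\qquad\min_{X\in\mathbb C^{m\times n}}\ \|X\|_*\quad\text{subject to}\quad\|\mathcal AX-b\|_2\leqslant\epsilon .$$

The rank-restricted isometry constant $\delta_K(\mathcal A)$ is the least $\delta$ such that

$$(1-\delta)\|Z\|_F^2\leqslant\|\mathcal AZ\|_2^2\leqslant(1+\delta)\|Z\|_F^2\quad\text{whenever }\operatorname{rank}(Z)\leqslant K.$$

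Fix integers $K>r\geqslant1$ and numbers $\delta,\theta\in[0,1)$. We assume that a concentric smaller ellipsoid contains a low-rank matrix:

$$\delta_K(\mathcal A)\leqslant\delta,\qquad\|\mathcal AX-b\|_2\leqslant\theta\epsilon\ \text{ for some $X$ with }\operatorname{rank}(X)\leqslant r. \tag{2}$$

The residual in (2) may contain both measurement noise and the tail of an approximately low-rank matrix. Define

$$\gamma\triangleq\frac{\delta+\theta}{1+\delta\theta},\qquad\gamma_*\triangleq\frac{2(K-r)}{2K-r}.$$

**Theorem 2.1** *Assume (2). If $\gamma<\gamma_*$, then P has a unique solution $X^\star$, and*

$$\operatorname{rank}(X^\star)\leqslant\frac r{1-\gamma^2}=\frac{(1+\delta\theta)^2}{(1-\delta^2)(1-\theta^2)}\,r. \tag{3}$$

The right-hand side is then less than $K$. The threshold $\gamma_*$ cannot be raised.

**Theorem 2.2** *Let $K\geqslant7r/4$ and $\gamma_*<\delta<1$. There is an instance satisfying (2) with $\theta=0$ for which the unique solution of P has rank $\lfloor2K-7r/4\rfloor\geqslant K$.*

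Since $K>r$, we have $\gamma_*<\sqrt{1-r/K}$. The next statement therefore shows that nothing happens at $\gamma_*$ for vectors.

**Proposition 2.3** *In P and (2), replace matrices by vectors, the rank by the number of nonzero entries, and the nuclear norm by the $\ell_1$ norm. Then every solution satisfies (3) whenever $\gamma<\sqrt{1-r/K}$.*

Finally, (3) is optimal at every noise level, and no other unitarily invariant norm has a better guarantee.

**Proposition 2.4** *Let $k$ be an integer with $r<k<r/(1-\gamma^2)$. There is an instance satisfying (2) for which the unique solution of P has rank $k$. On the same ellipsoid, every unitarily invariant norm has a minimizer of rank $k$.*

For the two most common orders, the results are as follows.

| $K$ | Threshold $\gamma_*$ | Bound (3) as $\gamma\uparrow\gamma_*$ | Rank attained above $\gamma_*$ | Range of (3) for vectors |
|---|---|---|---|---|
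| $2r$ | $2/3$ | $9r/5$ | $\lfloor9r/4\rfloor$ | $\gamma<\sqrt{1/2}$ |
| $3r$ | $4/5$ | $25r/9$ | $\lfloor17r/4\rfloor$ | $\gamma<\sqrt{2/3}$ |

Theorem 2.1 makes P an approximation algorithm for (1): it compares the rank obtained at radius $\epsilon$ with the minimum rank at radius $\theta\epsilon$. For example, the condition of Lee and Bresler and $\theta=1/2$ give $\gamma<0.7$, so the rank is less than $2r$.

Every solution of the penalized problem solves P with $\epsilon$ equal to its residual norm. For noiseless data, McRae's condition $\delta_{2r}\leqslant1/16$ and factor $1+25\delta^2$ thus improve to $\delta_{2r}<2/3$ and $1/(1-\delta^2)$, both sharp. For noisy data the results are not comparable, because [McR24] measures the noise by $\|\mathcal A^*\nu\|$.

# 3 Proof of Performance Guarantee

Recall that $Y\in\partial\|Z\|_*$ if and only if $\|Y\|\leqslant1$ and $\langle Y,Z\rangle=\|Z\|_*$. In that case, each singular pair $(u,v)$ of $Z$ with nonzero singular value satisfies $Yv=u$ and $Y^Hu=v$. As in [McR24], we bound the rank by counting the unit singular values of a subgradient.

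The difficulty is that the error matrix can have rank greater than $K$. We therefore first extend the restricted isometry inequality to all ranks.

**Definition 3.1** *Let $\|W\|_{(K)}=(\sum_{i\leqslant K}\sigma_i(W)^2)^{1/2}$, and let $\|\cdot\|_{[K]}$ be its dual norm.*

The dual norm is the $K$-support norm [AFS12] of the singular values. The next proposition is essentially a dual form of the formula for the robustness of $k$-entanglement in [JLP+18]. We give a direct proof by pipage rounding [AS04].

**Proposition 3.2** *Let $K\geqslant2$, and let $Q$ be a real quadratic form with $0\leqslant Q(Z)\leqslant\rho\|Z\|_F^2$ whenever $\operatorname{rank}(Z)\leqslant K$. Then $Q(Z)\leqslant\rho\|Z\|_{[K]}^2$ for all $Z$.*

**Proof** Since $\|Z\|_F\leqslant\|Z\|_{[K]}$, we may assume that $N=\operatorname{rank}(Z)>K$. Write the singular value decomposition as $Z=\sum_{i=1}^Nz_i\psi_i$, with rank-one matrices $\psi_i$ of unit norm. Choose $\tau>0$ so that the numbers $\pi_i=\min(1,z_i/\tau)$ sum to $K$. Put $w_i=\max(z_i,\tau)$ and $W=\sum_iw_i\psi_i$. Then $z_i=\pi_iw_i$ and

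$$\langle W,Z\rangle=\sum_i\pi_iw_i^2=\|W\|_{(K)}^2 .$$

Hence $\|W\|_{(K)}\leqslant\|Z\|_{[K]}$.

Consider $f(x)=Q(\sum_ix_iw_i\psi_i)$ on $\{x\in[0,1]^N:\sum_ix_i=K\}$. It is convex along each direction $e_i-e_j$, because $Q\geqslant0$ on matrices of rank two. A point with a fractional coordinate has at least two. We can move along the corresponding direction, without decreasing $f$, until one of them is an integer. Starting from $\pi$, we reach a zero-one vector $x$ with $K$ ones. Thus $Q(Z)=f(\pi)\leqslant f(x)\leqslant\rho\|W\|_{(K)}^2$. ∎

Next we need a property of the nuclear norm. Its case $V=0$ underlies [OMFH11]. We use Mirsky's inequality $\sum_i|\sigma_i(A)-\sigma_i(B)|\leqslant\|A-B\|_*$ [Mir60].

**Lemma 3.3** *Let $\operatorname{rank}(X)\leqslant r\leqslant\min(m,n)$, and let $W$ and $V$ have singular values $w_i$ and $v_i$. Then*

$$\|X\|_*-\|X-W-V\|_*\leqslant\sum_{i\leqslant r}(w_i+v_i)-\sum_{i>r}|w_i-v_i|. \tag{4}$$

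**Proof** Use bases of singular vectors of $X$, and split each matrix into four blocks with leading block of size $r\times r$. Let $J=\operatorname{diag}(I_r,0)$. Every $Z$ satisfies $\|Z\|_*\geqslant\langle J,Z\rangle+\|Z_{22}\|_*$, and $\langle J,X\rangle=\|X\|_*$. Therefore the left-hand side of (4) is at most

$$\langle J,W+V\rangle-\|W_{22}+V_{22}\|_*\leqslant\langle J,W\rangle+\langle J,V\rangle-\sum_{j\geqslant1}|\sigma_j(W_{22})-\sigma_j(V_{22})|.$$

By the triangle inequality, it suffices to prove

$$\langle J,W\rangle+\sum_{j\geqslant1}|w_{r+j}-\sigma_j(W_{22})|\leqslant\sum_{i\leqslant r}w_i \tag{5}$$

and the same statement for $V$.

The $r$ largest singular values of $W+\tau J$ sum to at least $\tau r+\langle J,W\rangle$. Mirsky's inequality for $W+\tau J$ and $W$ then gives, for $\tau>0$,

$$\tau r+\langle J,W\rangle-\sum_{i\leqslant r}w_i+\sum_{j\geqslant1}|\sigma_{r+j}(W+\tau J)-w_{r+j}|\leqslant\tau r.$$

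For large $\tau$, block elimination yields

$$W+\tau J=L_\tau\operatorname{diag}\!\big(\tau I_r+W_{11},\ W_{22}-W_{21}(\tau I_r+W_{11})^{-1}W_{12}\big)R_\tau,$$

where $L_\tau$ and $R_\tau$ tend to identity matrices as $\tau\to\infty$. Hence $\sigma_{r+j}(W+\tau J)\to\sigma_j(W_{22})$, and (5) follows. ∎

The following proposition is the main step.

**Proposition 3.4** *Let $r<k\leqslant K$ and $1<\kappa<4K/r-3$. Let $\mathcal B$ be a real-linear operator with*

$$\kappa^{-1}\|Z\|_F^2\leqslant\|\mathcal BZ\|_2^2\leqslant\|Z\|_F^2\quad\text{whenever }\operatorname{rank}(Z)\leqslant K. \tag{6}$$

*Suppose that $\operatorname{rank}(X)\leqslant r$, $\operatorname{rank}(\widehat X)\leqslant k$, and $Y=\mathcal B^*\mathcal B(X-\widehat X)\in\partial\|\widehat X\|_*$. If $\sigma_k(Y)=1$, then $k\leqslant r(\kappa+1)^2/(4\kappa)$.*

**Proof** Put $D=X-\widehat X$, $\rho=1-1/\kappa$, and $\beta=1/(\kappa-1)$, so that $1/\rho=1+\beta$. The assumption on $\kappa$ is equivalent to

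$$\Delta\triangleq\frac r{4\beta}+\frac r4-(K-r)(1+\beta)<0. \tag{7}$$

Choose a $k$-dimensional subspace of $\ker(I-YY^H)$ that contains the columns of $\widehat X$, and let $\Pi$ be the orthogonal projection onto it. Then $\Pi Y$ has rank $k$, and its nonzero singular values equal one.

Let $e=\langle Y,D\rangle=\|\mathcal BD\|_2^2$. By (6), $k=\langle\mathcal BD,\mathcal B(\Pi Y)\rangle\leqslant\sqrt{ek}$. Together with the subgradient inequality, this gives

$$k\leqslant e\leqslant\|X\|_*-\|\widehat X\|_*. \tag{8}$$

We now eliminate the operator $\mathcal B$. Apply Proposition 3.2 to $Q(Z)=\|Z\|_F^2-\|\mathcal BZ\|_2^2$. If $G=\Pi G$, then $Q(G)\geqslant0$, and so

$$\rho\|D-G\|_{[K]}^2\geqslant Q(D-G)\geqslant\|D\|_F^2-e-2\langle D-Y,G\rangle. \tag{9}$$

Let $G$ minimize the coercive convex function $\rho\|D-G\|_{[K]}^2+2\langle D-Y,G\rangle$ subject to $G=\Pi G$. The optimality condition provides a subgradient $2W$ of $\rho\|\cdot\|_{[K]}^2$ at $D-G$ such that $\Pi W=\Pi(D-Y)$. By the equality case of Fenchel's inequality,

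$$\rho\|D-G\|_{[K]}^2=2\langle W,D-G\rangle-(1+\beta)\|W\|_{(K)}^2.$$

Since $\langle D-Y,G\rangle=\langle W,G\rangle$, inequality (9) becomes

$$(1+\beta)\|W\|_{(K)}^2\leqslant e+2\langle W,D\rangle-\|D\|_F^2. \tag{10}$$

The columns of $D$ lie in $\operatorname{range}(\Pi)+\operatorname{range}(X)$, which has dimension at most $k+r$. Projecting the columns of $W$ onto this space preserves both $\Pi W$ and (10), so we assume that they lie in it too.

Put $V=D-W$. Then $V=\Pi Y+V'$, where $\Pi V'=0$ and $\operatorname{rank}(V')\leqslant r$. By interlacing, the singular values of $V$ and $W$ satisfy

$$v_i\geqslant1\ \ (i\leqslant r),\qquad v_i=1\ \ (r<i\leqslant k),\qquad v_i=w_i=0\ \ (i>k+r). \tag{11}$$

Moreover, $(\widehat X+\Pi Y)Y^H\Pi\succeq\Pi$, so $\sigma_k(\widehat X+\Pi Y)\geqslant1$. As $\Pi W=\Pi X-(\widehat X+\Pi Y)$ and $\operatorname{rank}(\Pi X)\leqslant r$, we also have

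$$w_{k-r}\geqslant1. \tag{12}$$

Because $2\langle W,D\rangle-\|D\|_F^2=\|W\|_F^2-\|V\|_F^2$, we can write (10) as

$$0\leqslant e-\sum_iv_i^2-\beta\sum_{i\leqslant K}w_i^2+\sum_{i>K}w_i^2. \tag{13}$$

By (8), $e$ is at most the right-hand side of (4). Set $c=w_K$.

*Case $c\geqslant1$.* From (8) and (4),

$$e\leqslant ce-(c-1)k\leqslant c\Big(\sum_{i\leqslant r}w_i-\sum_{i>r}w_i+\|V\|_*\Big)-(c-1)k.$$

Also,

$$c\|V\|_*-\|V\|_F^2\leqslant(c-1)k+c\|V'\|_*-\|V'\|_F^2\leqslant(c-1)k+rc^2/4.$$

Inserting both bounds in (13), we obtain

$$0\leqslant\sum_{i\leqslant r}(cw_i-\beta w_i^2)-\sum_{r<i\leqslant K}(cw_i+\beta w_i^2)+\sum_{i>K}w_i(w_i-c)+\frac{rc^2}4\leqslant c^2\Delta.$$

This contradicts (7).

*Case $c<1$.* Insert (4) in (13) and use (11). This gives $0\leqslant\text{(a)}+\text{(b)}$, where

$$\begin{aligned}\text{(a)}&=\sum_{i\leqslant r}(w_i-\beta w_i^2)-\sum_{r<i\leqslant k}\big(1+\beta w_i^2+|w_i-1|\big),\\ \text{(b)}&=\sum_{k<i\leqslant k+r}\big(w_i^2-v_i^2-|w_i-v_i|\big)-(1+\beta)\sum_{k<i\leqslant K}w_i^2.\end{aligned}$$

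We first show that

$$\text{(a)}\leqslant\frac r{4\beta}-(k-r)(1+\beta). \tag{14}$$

If $\beta\leqslant1/2$, this follows from $w-\beta w^2\leqslant1/(4\beta)$ and $\beta w^2+|w-1|\geqslant\beta$ for $w\geqslant0$. If $\beta>1/2$, use $-|w-1|\leqslant w-1$ to get

$$\text{(a)}\leqslant\sum_{i\leqslant k}(w_i-\beta w_i^2)-2(k-r).$$

By (12), the first $k-r$ summands are at most $1-\beta$. The other $r$ are at most $1/(4\beta)$, which proves (14).

To bound (b), put $h(w)=\max(w-\frac12,0)^2$. Maximizing over $v$ shows that $w^2-v^2-|w-v|\leqslant h(w)$. On $[0,\infty)$, the function $h$ is nondecreasing, and $h(w)-(1+\beta)w^2$ is nonincreasing and nonpositive. If $K\geqslant k+r$, it follows that $\text{(b)}\leqslant0$. Otherwise, we compare each $w_i$ with $c$ and use $h(c)\leqslant c^2/4$ to get

$$\text{(b)}\leqslant rh(c)-(K-k)(1+\beta)c^2\leqslant c^2\Big(\frac r4-(K-k)(1+\beta)\Big).$$

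In both cases, $\text{(b)}\leqslant\max\{0,\ r/4-(K-k)(1+\beta)\}$. Adding (14) gives

$$0\leqslant\max\Big\{\frac r{4\beta}-(k-r)(1+\beta),\ \Delta\Big\}.$$

Since $\Delta<0$, the first entry is nonnegative. This says that $k-r\leqslant r(\kappa-1)^2/(4\kappa)$, as claimed. ∎

The noise will be absorbed into the operator by a reflection.

**Lemma 3.5** *Let $u\neq0$ and $v$ belong to a real Euclidean space, and put $t=\|v-u\|_2/\|u\|_2$. Then $v=(I+tR)u$, where $R$ is the identity or a reflection whose normal lies in $\operatorname{span}(u,v)$.*

**Proof** If $t=0$, take $R=I$. Otherwise $u$ and $(v-u)/t$ have the same length. They are either equal or exchanged by the reflection along their difference. ∎

**Proof of Theorem 2.1**

We may assume $\gamma>0$, since the case $\gamma=0$ follows by taking $\delta$ small and positive. We may also assume $\|b\|_2>\epsilon$, since otherwise $X^\star=0$. Put

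$$\kappa=\frac{1+\gamma}{1-\gamma}=\frac{(1+\delta)(1+\theta)}{(1-\delta)(1-\theta)},\qquad k=\Big\lfloor\frac r{1-\gamma^2}\Big\rfloor+1.$$

The condition $\gamma<\gamma_*$ means $\kappa<4K/r-3$. Therefore

$$\frac r{1-\gamma^2}=\frac{r(\kappa+1)^2}{4\kappa}\leqslant\frac{r(\kappa+3)}4<K,$$

and $r<k\leqslant K$.

For $\lambda>0$, consider the minimizers $Z$ of $\frac12\|\mathcal AZ-b\|_2^2+\lambda\|Z\|_*$. They share one residual $z_\lambda=b-\mathcal AZ$, because $z_\lambda/\lambda$ is the projection of $b/\lambda$ onto $\{z:\|\mathcal A^*z\|\leqslant1\}$. Hence $Y_\lambda=\mathcal A^*z_\lambda/\lambda$ is continuous in $\lambda$ and tends to zero as $\lambda\to\infty$. It is a subgradient of the nuclear norm at every minimizer. Comparing the optimality inequalities for two values of $\lambda$ shows that $\|z_\lambda\|_2$ is nondecreasing.

The matrix $X$ in (2) is strictly feasible for P, and $0$ is infeasible. By Lagrange duality, there is $\lambda_0>0$ such that $\|z_{\lambda_0}\|_2=\epsilon$ and all solutions of P are minimizers for $\lambda_0$.

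It suffices to show that $\sigma_k(Y_{\lambda_0})<1$. All solutions then have their columns in one space of dimension less than $k$, which gives (3). The difference of two solutions has rank less than $K$ and lies in the kernel of $\mathcal A$, so it is zero.

Suppose instead that $\sigma_k(Y_{\lambda_0})=1$, and let $\lambda\geqslant\lambda_0$ be the largest parameter with $\sigma_k(Y_\lambda)=1$. The minimizers for larger parameters have rank less than $k$ and are uniformly bounded. Passing to a limit, we obtain a minimizer $\widehat X$ for $\lambda$ with rank less than $k$.

The vector $d=\mathcal A(X-\widehat X)$ satisfies

$$\|d-z_\lambda\|_2=\|\mathcal AX-b\|_2\leqslant\theta\epsilon\leqslant\theta\|z_\lambda\|_2.$$

By Lemma 3.5, $d=(I+tR)z_\lambda$ with $t\leqslant\theta$. Define

$$\mathcal B=\alpha^{1/2}(I+tR)^{-1/2}\mathcal A,\qquad\alpha=\frac{1-\theta}{1+\delta}.$$

This operator satisfies (6), and $\mathcal B^*\mathcal B(X-\widehat X)=\alpha\lambda Y_\lambda$. After dividing $X$ and $\widehat X$ by $\alpha\lambda$, we can apply Proposition 3.4. It gives $k\leqslant r/(1-\gamma^2)$, contrary to the definition of $k$. ∎

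The two constructions below use the following test for optimality.

**Remark 3.6** *Let $\mathcal A$ be injective, $z=b-\mathcal AX^\star$, and $\epsilon=\|z\|_2$. Suppose that $\mathcal A^*z=\lambda Y$ with $\lambda>0$ and $Y\in\partial\|X^\star\|_*$. Every feasible $Z\neq X^\star$ satisfies $2\lambda\langle Y,Z-X^\star\rangle\geqslant\|\mathcal A(Z-X^\star)\|_2^2>0$. Hence $X^\star$ is the unique solution of P.*

**Proof of Theorem 2.2**

As in the examples of [DG09] and [CZ14], $\mathcal A^*\mathcal A$ will be a rank-one perturbation of a multiple of the identity. Here the perturbation cannot be diagonalized together with the solution.

Let $k=\lfloor2K-7r/4\rfloor$ and $a_0=2K/r-3/2\geqslant2$. For $a>a_0$ and $0<\zeta<1/2$, put $s=\sqrt{a/2}$. With blocks of sizes $r,r,k-r$, define

$$X=\begin{bmatrix}\frac{a}{2\zeta}I&sI&0\\ sI&\zeta I&0\\0&0&0\end{bmatrix},\qquad D=\begin{bmatrix}aI&sI&0\\ sI&\zeta I&0\\0&0&-\zeta I\end{bmatrix},\qquad Y=\begin{bmatrix}I&0&0\\0&\frac12I&0\\0&0&I\end{bmatrix}.$$

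Then $\operatorname{rank}(X)=r$. The matrix $X^\star=X-D$ is diagonal and nonnegative, it has rank $k$, and $Y\in\partial\|X^\star\|_*$.

Let $W=D-Y$. At $\zeta=0$, its eigenvalues are $a-\frac12$ with multiplicity $r$, and $-1$ with multiplicity $k$. Thus, at $\zeta=0$,

$$\langle W,D\rangle=ra^2,\qquad\|W\|_F^2=r(a-\tfrac12)^2+k,\qquad\|W\|_{(K)}^2=r(a-\tfrac12)^2+K-r.$$

The second quantity is smaller than the first, because $k\leqslant r(a_0-\frac14)<r(a-\frac14)$. As $a\downarrow a_0$, the ratio of the third to the first tends to $1-1/(2a_0)=2\gamma_*/(1+\gamma_*)$. Since $\delta>\gamma_*$, we can choose $a$ and then $\zeta>0$ such that

$$\|W\|_F^2<\langle W,D\rangle,\qquad\|W\|_{(K)}^2\leqslant\frac{2\delta}{1+\delta}\langle W,D\rangle. \tag{15}$$

By the first inequality, the operator

$$\mathcal MZ=Z-\frac{\operatorname{Tr}(W^HZ)}{\langle W,D\rangle}\,W$$

is positive definite. Identify matrices with vectors and put $\mathcal A=((1+\delta)\mathcal M)^{1/2}$. If $\operatorname{rank}(Z)\leqslant K$, then $|\operatorname{Tr}(W^HZ)|\leqslant\|W\|_{(K)}\|Z\|_F$. The second inequality in (15) therefore gives $\delta_K(\mathcal A)\leqslant\delta$.

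Take $b=\mathcal AX$ and $\epsilon=\|\mathcal AD\|_2$. Then $\mathcal A^*(b-\mathcal AX^\star)=(1+\delta)\mathcal MD=(1+\delta)Y$, and Remark 3.6 applies. ∎

**Proof of Proposition 2.3**

Define $\kappa$ and $k$ as in the proof of Theorem 2.1. The assumption on $\gamma$ gives $k\leqslant K$. Suppose that a solution has at least $k$ nonzero entries. Let $S$ be a set of size $r$ containing the support of the vector $x$ in (2).

Follow the penalized path as before, now to the largest $\lambda$ at which the subgradient $y$ has at least $k-r$ entries of modulus one outside $S$. The limiting minimizer $\widehat x$ has fewer than $k-r$ nonzero entries outside $S$. Choose a set $J\subset S^c$ of size $k-r$ that contains them and on which $|y_j|=1$.

After the same reflection and rescaling, $d=x-\widehat x$ is supported on $T=S\cup J$ and satisfies $Md=y_T$. Here $M$ is the compression of $\mathcal B^*\mathcal B$ to $T$, and its spectrum lies in $[\kappa^{-1},1]$. Expanding $\langle(I-M)d,(M-\kappa^{-1}I)d\rangle\geqslant0$ gives the Kantorovich inequality

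$$\langle d,y_T\rangle\geqslant\frac{2\sqrt\kappa}{1+\kappa}\|d\|_2\|y_T\|_2=\sqrt{1-\gamma^2}\,\|d\|_2\|y_T\|_2.$$

On the other hand, $\langle d_J,y_J\rangle=-\|\widehat x_J\|_1\leqslant0$, so $\langle d,y_T\rangle\leqslant\|d\|_2\|y_S\|_2$. As $y_T\neq0$, we have $d\neq0$. Hence

$$1-\gamma^2\leqslant\frac{\|y_S\|_2^2}{\|y_S\|_2^2+k-r}\leqslant\frac rk,$$

contrary to the definition of $k$. ∎

**Proof of Proposition 2.4**

In $\mathbb C^{k\times k}$, let $E_1=\operatorname{diag}(I_r,0)$ and $E_2=I_k-E_1$, and let $\mathcal P$ be their real span. The sine of the angle between $E_1$ and $I_k$ is $\sqrt{1-r/k}<\gamma$. For small $\zeta>0$, the angle between $D=E_1-\zeta E_2$ and $I_k$ is therefore acute and has sine less than $\gamma$. Decreasing $\delta$ and $\theta$, we may assume that this sine equals $\gamma$.

Apply Lemma 3.5 to $D$ and its projection $\tau I_k$ onto the line through $I_k$. We get $(I+\gamma R)D=\tau I_k$ with $\tau>0$, where $RZ=Z-2\operatorname{Tr}(N^HZ)N$ for some $N\in\mathcal P$ with $\|N\|_F=1$. For $\xi>\zeta$, set

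$$\mathcal A=(I+\delta R)^{1/2},\qquad z=(I-\theta R)^{-1}\mathcal AD,\qquad X^\star=\xi E_1+\zeta E_2,$$

and take $b=\mathcal AX^\star+z$ and $\epsilon=\|z\|_2$. The matrix $X=X^\star+D$ has rank $r$, and $b-\mathcal AX=\theta Rz$. Thus (2) holds. Since $R^2=I$,

$$\mathcal A^*z=\frac{(I+\delta R)(I+\theta R)D}{1-\theta^2}=\frac{1+\delta\theta}{1-\theta^2}\,\tau I_k.$$

By Remark 3.6, the rank-$k$ matrix $X^\star$ is the unique solution of P.

Now consider any unitarily invariant norm. The orthogonal projection of $Z$ onto $\mathcal P$ is the average of $U(Z+Z^H)U^H/2$ over block-diagonal unitary matrices $U$, so it does not increase the norm. It also preserves feasibility, because it commutes with $\mathcal A$ and fixes $b$. Hence some minimizer has the form $Z=h_1E_1+h_2E_2$.

The diameter of the ellipsoid does not depend on $\xi$. Taking $\xi$ large, independently of the norm, therefore forces $h_1\neq0$. If $h_2=0$, then $r|h_1|>\|X^\star\|_*$ by uniqueness in P. In that case $\sum_{i\leqslant j}\sigma_i(Z)>\sum_{i\leqslant j}\sigma_i(X^\star)$ for every $j$. By Ky Fan's dominance theorem, $X^\star$ then has strictly smaller norm than $Z$, a contradiction. Thus $Z$ has rank $k$. ∎

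# 4 Conclusion

The analogy between nuclear norm minimization and $\ell_1$ norm minimization is exact for the recovery threshold, but not for the rank of the solution. The optimal bound $r/(1-\gamma^2)$ holds for matrices when $\gamma<2(K-r)/(2K-r)$. For $K\geqslant7r/4$, it fails by a jump immediately above this threshold, while it remains valid for vectors.

The examples at the threshold are noiseless, so the condition is sharp as a condition on $\gamma$. We have not determined the exact boundary for each fixed $\theta>0$, the threshold for $K<7r/4$, or the exact worst-case rank beyond the jump.

# References

[AFS12] A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the $k$-support norm. In *Advances in Neural Information Processing Systems*, 2012.

[AS04] A.A. Ageev and M.I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8(3):307–328, 2004.

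[Can08] E.J. Candès. The restricted isometry property and its implications for compressed sensing. *Comptes Rendus Mathématique*, 346(9-10):589–592, 2008.

[CZ14] T.T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Transactions on Information Theory*, 60(1):122–132, 2014.

[DG09] M.E. Davies and R. Gribonval. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\leqslant1$. *IEEE Transactions on Information Theory*, 55(5):2203–2214, 2009.

[Fou23] S. Foucart. The sparsity of LASSO-type minimizers. *Applied and Computational Harmonic Analysis*, 62:441–452, 2023.

[JLP+18] N. Johnston, C.-K. Li, S. Plosker, Y.-T. Poon, and B. Regula. Evaluating the robustness of $k$-coherence and $k$-entanglement. *Physical Review A*, 98:022328, 2018.

[LB09] K. Lee and Y. Bresler. Guaranteed minimum rank approximation from linear observations by nuclear norm minimization with an ellipsoidal constraint. *arXiv:0903.4742*, 2009.

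[McR24] A.D. McRae. Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. *arXiv:2404.12828*, 2024.

[Mir60] L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11(1):50–59, 1960.

[OMFH11] S. Oymak, K. Mohan, M. Fazel, and B. Hassibi. A simplified approach to recovery conditions for low rank matrices. In *IEEE International Symposium on Information Theory*, 2011.

[RFP10] B. Recht, M. Fazel, and P.A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52(3):471–501, 2010.

[Zha26] R.Y. Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. *arXiv:2608.29018*, 2026.
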